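# Extending proportional values to nonnegative games by a single induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional marginal effects (PME) of global sensitivity analysis rest on a theorem of Herin, Il Idrissi, Chabridon and Iooss. It extends the proportional values, through an explicit limit, to monotonic games in which some coalitions have zero value. The original proof is an asymptotic analysis of sums over orderings of the players. This note gives a short, self-contained proof that uses no orderings. The reciprocal of the ratio potential obeys a linear recursion, which is solved exactly on null coalitions and does not involve the perturbation elsewhere. The theorem follows by one induction. As a complement, the games at which the extension is continuous under arbitrary perturbations are characterized.

## 1. Introduction

Variance-based global sensitivity analysis (GSA) divides the variance of a model's output among its inputs. For dependent inputs, this can be done by treating them as the players of a cooperative game. The Shapley effects [9] arise in this way, but they may give a positive share to an input that the model does not use [7]. In linear regression, Feldman [4] avoided this behavior by means of the *proportional values* (PV) [2, 8]. Herin, Il Idrissi, Chabridon and Iooss [6] carried the idea over to general models: their *proportional marginal effects* (PME) are the PV of the game of total Sobol' indices.

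Total Sobol' indices can vanish, whereas the PV require division by the values of the coalitions. The main theorem of [6], which builds on [3], removes this obstacle. The zero values are replaced by $\varepsilon>0$, and the limit of the PV as $\varepsilon\to0$ is computed in closed form. Cho and Joseph [1] recently adopted this extension, citing [6] for it, and studied its stability by weighing orderings of the players.

The theorem is stated in terms of a recursively defined *ratio potential*. Its proof in [6] expands the potentials into sums over permutations, extracts the dominant terms, and reassembles them into potentials. The present note shows that this round trip is unnecessary, because the limit can be taken in the recursion itself. The statement and the perturbation are those of [6], and the contribution is the proof. Its underlying principle, that the solution of a linear recursion is a superposition over boundary points, is standard (e.g., in the first-step analysis of Markov chains). Table 1 compares the two arguments.

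| Proof in [6] | Present proof |
|---|---|
| Expansion of the potentials over permutations, quoted from [5] | Not needed |
| Sorting of the permutations by the length of their null initial segment | One exact value, $s!\,\varepsilon^{-s}$, on null coalitions of size $s$ |
| Comparison, for each player, of the leading exponents with and without that player | Not needed: zero allocations are empty sums |
| Counting of the dominant permutations and conversion back to potentials, using [5] | The claimed limit satisfies the defining recursion |

*Table 1: Ingredients of the two proofs.*

Section 2 recalls the PV. Section 3 states the theorem and specifies in which sense the extension is continuous. Section 4 follows the argument on a small game, and Section 5 concludes. The proofs are in Appendix A and rely on no external result.

In what follows, $D=\{1,\dots,d\}$ is the set of players, its subsets are called coalitions, and $S_{-j}=S\setminus\{j\}$. An empty sum equals zero.

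## 2. Cooperative games and proportional values

A *game* on $D$ is a real function $v$ on the coalitions with $v(\emptyset)=0$. It is *monotonic* if $v(S)\le v(T)$ whenever $S\subseteq T$, and *positive* if $v(S)>0$ for all $S\neq\emptyset$. A coalition $S$ is *null* if $v(S)=0$.

**Definition 1** (Proportional values [2, 8]). Let $u$ be a positive game on $D$. Its ratio potential is given by $R(\emptyset,u)=1$ and, for $S\ne\emptyset$,
$$R(S,u)=u(S)\Big(\sum_{j\in S}R(S_{-j},u)^{-1}\Big)^{-1}.$$
Its proportional values are $\mathrm{PV}_i(u)=R(D,u)/R(D_{-i},u)$, for $i\in D$.

In terms of the reciprocal $Q=1/R$, which is positive, the recursion is linear:
$$Q(\emptyset,u)=1,\qquad u(S)\,Q(S,u)=\sum_{j\in S}Q(S_{-j},u),\tag{1}$$
and $\mathrm{PV}_i(u)=Q(D_{-i},u)/Q(D,u)$.

## 3. From positive games to nonnegative games

This section states the extension theorem, and then examines its continuity.

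### 3.1. The extension theorem

Let $v$ be a nonnegative monotonic game. Let $k$ be the largest size of a null coalition ($k_{\max}$ in [6]), and set
$$\mathcal K=\{A\subseteq D: v(A)=0,\ |A|=k\},\qquad \mathcal K_{-i}=\{A\in\mathcal K: i\notin A\}.$$
The family $\mathcal K$ is nonempty, since $\emptyset$ is null. If a null coalition $A$ is maximal for inclusion, and in particular if $A\in\mathcal K$, then
$$v_A(B)=v(A\cup B),\qquad B\subseteq D\setminus A,$$
is a positive game on $D\setminus A$. Finally, for $\varepsilon>0$, let
$$v^\varepsilon(S)=\begin{cases}\varepsilon&\text{if } S\ne\emptyset\text{ and }v(S)=0,\\ v(S)&\text{otherwise.}\end{cases}$$
This game is positive, and it is monotonic for small $\varepsilon$.

**Theorem 1** (Extension of the PV, [6, Theorem 1]). *For a nonnegative monotonic game $v$ and $i\in D$, define*
$$\mathrm{PV}^0_i(v)=\begin{cases}0&\text{if } i\in A\text{ for all }A\in\mathcal K,\\[4pt] \dfrac{\sum_{A\in\mathcal K_{-i}}R(D_{-i}\setminus A,v_A)^{-1}}{\sum_{A\in\mathcal K}R(D\setminus A,v_A)^{-1}}&\text{otherwise.}\end{cases}\tag{2}$$
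*Then $\mathrm{PV}^0$ extends the PV continuously, in the following sense:*

1. *$\mathrm{PV}(v^\varepsilon)\to\mathrm{PV}^0(v)$ as $\varepsilon\to0^+$;*
2. *$\mathrm{PV}^0(v)=\mathrm{PV}(v)$ whenever $v$ is positive.*

The proof is given in Appendix A. Assertion 2 is the identity displayed in the statement of [6], and assertion 1 is the continuity established in its proof.

### 3.2. Continuity under arbitrary perturbations

The word "continuously" cannot be strengthened to cover all perturbations of all games, as already noted in [1].

**Example 1.** Let $d=2$, $v(\{1\})=v(\{2\})=0$ and $v(D)=1$. Replacing the two zeros by $a\varepsilon$ and $b\varepsilon$, with $a,b>0$, gives $\mathrm{PV}_1=a/(a+b)$ for every $\varepsilon$. Hence no extension of the PV is continuous at $v$.

The method used for Theorem 1 shows exactly where the stronger property holds. A null coalition is called *greatest* if it contains every null coalition.

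**Proposition 1.** *On the set of nonnegative monotonic games on $D$, the map $\mathrm{PV}^0$ is continuous at $v$ if and only if $v$ has a greatest null coalition.*

The "if" part is due to Cho and Joseph [1, Section S1.8]. Both directions are proved in Appendix A. Neither is needed for Theorem 1.

## 4. Illustration on an analytical case

The proof of Theorem 1 follows the normalized quantity $f_\varepsilon(S)=\varepsilon^kQ(S,v^\varepsilon)/k!$ and its limit $h(S)$. Table 2 displays both for a three-player game with $k=1$ and $\mathcal K=\{\{1\},\{2\}\}$.

| $S$ | $\emptyset$ | $\{1\}$ | $\{2\}$ | $\{3\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{2,3\}$ | $D$ |
|---|---|---|---|---|---|---|---|---|
| $v$ | $0$ | $0$ | $0$ | $1$ | $1$ | $2$ | $4$ | $11$ |
| $f_\varepsilon$ | $\varepsilon$ | $1$ | $1$ | $\varepsilon$ | $2$ | $\frac{1+\varepsilon}{2}$ | $\frac{1+\varepsilon}{4}$ | $\frac{11+3\varepsilon}{44}$ |
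| $h$ | $0$ | $1$ | $1$ | $0$ | $2$ | $\frac12$ | $\frac14$ | $\frac14$ |

*Table 2: The normalized reciprocal potential and its limit.*

On null coalitions, $h$ is the indicator of $\mathcal K$. Every other entry follows from $h(S)=\sum_{j\in S}h(S_{-j})/v(S)$. The ratios $h(D_{-i})/h(D)$ give $\mathrm{PV}^0(v)=(1,2,8)$, in agreement with Eq. (2).

## 5. Discussion and perspectives

The proof explains the form of Eq. (2): each largest null coalition contributes one solution of a linear recursion, and these solutions add up. It also shows that the procedure of Section 4 is valid for every nonnegative monotonic game. Given the total Sobol' indices, all the PME can therefore be obtained in one pass over the coalitions, with $O(d\,2^d)$ arithmetic operations whatever the size of $\mathcal K$.

In practice these indices are estimated. By Proposition 1, when there is no greatest null coalition, arbitrarily small errors can change the allocation by a fixed amount. Estimation in that case calls for separate study.

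## Appendix A. Proofs

**Proof of Theorem 1.** For $A\in\mathcal K$ and $S\subseteq D$, set
$$h_A(S)=\begin{cases}Q(S\setminus A,v_A)&\text{if }A\subseteq S,\\0&\text{otherwise,}\end{cases}\qquad h=\sum_{A\in\mathcal K}h_A,\qquad f_\varepsilon(S)=\frac{\varepsilon^k}{k!}\,Q(S,v^\varepsilon).$$
Then $h(D)>0$, and both cases of Eq. (2) read $\mathrm{PV}^0_i(v)=h(D_{-i})/h(D)$. Since $\mathrm{PV}_i(v^\varepsilon)=f_\varepsilon(D_{-i})/f_\varepsilon(D)$, assertion 1 follows once $f_\varepsilon(S)\to h(S)$ for every $S$. This is shown by induction on $|S|$.

*Case $v(S)=0$, which includes $S=\emptyset$.* By monotonicity, $v^\varepsilon$ equals $\varepsilon$ on all nonempty subsets of $S$, so Eq. (1) gives $Q(S,v^\varepsilon)=|S|!\,\varepsilon^{-|S|}$. As $|S|\le k$, the limit of $f_\varepsilon(S)$ is $1$ if $S\in\mathcal K$ and $0$ otherwise. This is $h(S)$, because a member of $\mathcal K$ contained in $S$ must equal $S$.

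*Case $v(S)>0$.* For every $A\in\mathcal K$,
$$v(S)\,h_A(S)=\sum_{j\in S}h_A(S_{-j}).\tag{3}$$
Indeed, if $A\not\subseteq S$, all terms vanish. If $A\subseteq S$, the terms with $j\in A$ vanish, and what remains is Eq. (1) for the game $v_A$ at the coalition $S\setminus A$. Since $v^\varepsilon(S)=v(S)$, Eq. (1), the induction hypothesis and Eq. (3) give in turn
$$f_\varepsilon(S)=\frac1{v(S)}\sum_{j\in S}f_\varepsilon(S_{-j})\ \longrightarrow\ \frac1{v(S)}\sum_{j\in S}h(S_{-j})=h(S).$$

This proves assertion 1. Assertion 2 follows, since $v^\varepsilon=v$ when $v$ is positive. $\qquad\blacksquare$

**Proof of Proposition 1.** Suppose that $E$ is the greatest null coalition of $v$, so that $\mathcal K=\{E\}$ and $h=h_E$. First let $u_n\to v$ be positive games, and set $g_n(S)=Q(S,u_n)/Q(E,u_n)$. For $S\subsetneq E$ and $j\in E\setminus S$, Eq. (1) gives
$$0<g_n(S)\le u_n(S\cup\{j\})\,g_n(S\cup\{j\}),\qquad\text{with } u_n(S\cup\{j\})\to0.$$
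Descending from $g_n(E)=1$ yields $g_n(S)\to0$ for all $S\subsetneq E$. Thus $g_n\to h$ on the null coalitions. On the other coalitions, $g_n(S)=\sum_{j\in S}g_n(S_{-j})/u_n(S)\to h(S)$, by induction on $|S|$ and Eq. (3). Hence $\mathrm{PV}(u_n)\to\mathrm{PV}^0(v)$.

An arbitrary sequence $w_n\to v$ of nonnegative monotonic games is handled by approximation, as in [1]. By Theorem 1, choose $0<\varepsilon_n\le1/n$ such that $u_n=(w_n)^{\varepsilon_n}$ satisfies $\|\mathrm{PV}(u_n)-\mathrm{PV}^0(w_n)\|\le1/n$. The games $u_n$ are positive and tend to $v$, so $\mathrm{PV}^0(w_n)\to\mathrm{PV}^0(v)$.

Conversely, suppose that $\mathrm{PV}^0$ is continuous at $v$, and let $A$ be a null coalition that is maximal for inclusion. Let $w_\varepsilon$ equal $0$ on the subsets of $A$ and $v^\varepsilon$ elsewhere. This game is monotonic for small $\varepsilon$, and it tends to $v$. Its null coalitions are the subsets of $A$, and $(w_\varepsilon)_A=v_A$ by maximality. By Eq. (2), the vector $\mathrm{PV}^0(w_\varepsilon)$ does not depend on $\varepsilon$ and vanishes exactly on $A$. Continuity then forces
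$$A=\{i\in D:\mathrm{PV}^0_i(v)=0\}.$$
So $v$ has only one maximal null coalition, which therefore contains all the null coalitions. $\qquad\blacksquare$
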